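# Almost global energy injection and dissipation with virtual nonholonomic constraints: a sharp criterion for frictionless gymnast robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moran-MacDonald, Maggiore, and Wang proved that a virtual nonholonomic constraint injects or dissipates energy in a point-mass acrobot when the gain is small, the constraint holds exactly, and the motion stays in a compact set of oscillations or of rotations. We remove these three restrictions. We consider frictionless planar robots with one passive pivot, any number of actuated joints, and no torque limits. The constraint makes the joint variables a bounded function of the angular momentum, with bounded derivative, and keeps the centre of mass away from the pivot. We give a necessary and sufficient condition for it to inject energy for every positive gain and to dissipate energy for every negative gain. Under this condition, almost every closed-loop solution ends up rotating with unbounded energy in the first case and converges to hanging rest in the second. The point-mass acrobot with the original constraint always meets the condition, and its energy grows like $\sqrt t$ with an explicit constant.

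## I. Introduction

A gymnast who builds a small swing into full circles around the bar passes through two regimes. The body first rocks with growing amplitude, and later revolves with growing speed. The same leg motion drives both regimes and carries the gymnast from one to the other.

Moran-MacDonald, Maggiore, and Wang [1] reproduced this behaviour on the acrobot, a two-link robot actuated only at the hip. They used feedback to enforce the virtual nonholonomic constraint (VNHC)
$$q_a=\bar q_a\arctan(Ip_u),$$
where $q_a$ is the hip angle, $p_u$ is the angular momentum about the bar, and $I$ is a gain. Their main results [1, Theorems 4 and 5] concern an acrobot with two equal point masses and equal links. Given a compact band of oscillations, they find $I^\star>0$ such that the constrained motion gains energy in that band for $0<I\le I^\star$ and loses energy for $-I^\star\le I<0$. They obtain the same conclusion for a compact band of rotations, assuming that a certain integral $S(r)$ is positive.

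The conclusion of [1] leaves two questions open. Do the oscillations turn into rotations? What is the effect of the transient that occurs when the constraint does not hold initially? In addition, the experiments in [1] use a robot with distributed mass and the gain $I=10$, a situation which the theorems do not cover.

**Contributions of this article:** We answer both questions, using the constraint and the controller of [1] and allowing every nonzero gain. We work with frictionless planar robots that have one passive pivot and no torque limits, and with constraints $q_a=f(Ip_u)$. Here $f$ and $f'$ are bounded, and the centre of mass stays away from the pivot.

- Theorem 1 shows that such a constraint injects energy for all $I>0$, or dissipates it for all $I<0$, if and only if an explicit scalar function $\sigma$ is positive on a dense set.
- Under this condition, Theorem 2 describes every closed-loop solution, on or off the constraint manifold. For $I>0$, almost all of them become rotations of unbounded speed.
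- Theorem 3 gives the exact growth rate of the energy when $f$ has a limit and $\sigma$ decays like a power.
- Theorem 4 treats acrobots with distributed mass and the arctangent constraint. The criterion reduces to two inequalities which do not involve the gain. Both robots of [1] satisfy them for every hip range below $\pi$.
- Theorem 5 shows that, under symmetry and monotonicity conditions, a single smooth constraint brings almost every solution to one of two mirror-image periodic rotations.

The proofs rest on a modified energy whose derivative along the constrained dynamics can be computed exactly. No expansion in the gain is needed.

**Related literature:** Pumping the acrobot with an arctangent law goes back to Spong [2], who used the angular velocity of the torso in place of $p_u$. Constraints depending on the unactuated momentum were introduced by Griffin and Grizzle [3] and developed in [4]. To our knowledge, the small-gain theorems of [1] are the only previous guarantees for the constraint studied here.

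Other controllers aim at one energy level or one orbit. Xin and Kaneda [5] analyze an energy-based law which swings the acrobot up from almost every initial condition. Closed orbits are stabilized with dynamic virtual holonomic constraints in [6], and with pumping and damping in [7]. A learned version of the latter method, whose stability is checked numerically, appears in [8]. Sachtler *et al.* [9] pump a double pendulum with two weak motors along its nonlinear normal modes, and Koshkin and Jovanovic [10] induce sustained oscillations of a swing. These results do not determine the dynamics produced by a momentum-dependent constraint. The earlier ideas used in our proofs are credited at the end of Section III.

**Paper organization:** Section II introduces the robots and the constraints. Section III derives the closed-loop system and the energy identity. The theorems are stated in Section IV, applied to specific acrobots in Section V, and proved in Section VI. Section VII concludes.

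**Notation:** We write $\mathbb S^1=\mathbb R/2\pi\mathbb Z$, and $|\psi|\in[0,\pi]$ is the distance from $\psi\in\mathbb S^1$ to $0$. The imaginary unit is $\mathrm i$. The relation $u\sim v$ means $u/v\to1$ as $t\to\infty$. "Almost every" refers to Lebesgue measure on initial conditions. The letters $c$ and $C$ denote positive constants which may change from line to line.

## II. Problem Formulation

A *gymnast robot* is a planar mechanism hanging from a passive pivot. Its configuration is $q=(q_u,q_a)\in\mathbb S^1\times\mathbb R^k$, where $q_u$ is the pivot angle and $q_a$ collects the $k\ge1$ actuated joint variables. We record actuated angles as real numbers, so that the constraint error below is globally defined. The inertia matrix and the potential are
$$
M(q_a)=\begin{bmatrix}m_{11}&m_{12}\\ m_{12}^{\mathsf T}&m_{22}\end{bmatrix},\qquad
V(q)=V_0(q_a)-\operatorname{Re}\big(Z(q_a)\mathrm e^{\mathrm iq_u}\big).\tag{1}
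$$
Here $m_{11}$ is scalar, $M$ is smooth and positive definite, and $V_0:\mathbb R^k\to\mathbb R$ and $Z:\mathbb R^k\to\mathbb C$ are smooth. Physically, $Z$ is the total weight times the position of the centre of mass in the frame of the first link.

With $p=(p_u,p_a)=M\dot q$ and mechanical energy $\mathcal H=\frac12p^{\mathsf T}M^{-1}p+V$, the equations of motion are
$$
\dot q=M^{-1}p,\qquad \dot p_u=-\operatorname{Im}\big(Z(q_a)\mathrm e^{\mathrm iq_u}\big),\qquad \dot p_a=-\nabla_{q_a}\mathcal H+\tau.\tag{2}
$$
There is no friction, and the input $\tau\in\mathbb R^k$ is unrestricted.

The *acrobot* is the case $k=1$ described in [1, Section V]. Its links have masses $m_u,m_a>0$ and central moments of inertia $J_u,J_a\ge0$. The torso has length $l_u>0$, and the centres of mass of the links lie at distances $l_{c_u},l_{c_a}>0$ from the bar and the hip, respectively. Set
$$
\begin{aligned}
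&A=m_al_u^2+m_ul_{c_u}^2+J_u,\qquad B=m_al_{c_a}^2+J_a,\\
&a=m_al_u+m_ul_{c_u},\qquad b=m_al_{c_a},\qquad D=l_ub .
\end{aligned}
$$
Then $m_{22}=B$ and
$$
m_{11}=A+B+2D\cos q_a,\qquad m_{12}=B+D\cos q_a,\qquad Z=g(a+b\,\mathrm e^{\mathrm iq_a}).\tag{3}
$$

**Definition 1.** A smooth curve $f:\mathbb R\to\mathbb R^k$ is *admissible* if $f$ and $f'$ are bounded and $Z$ has no zero on the closure of $f(\mathbb R)$.

Throughout the article $f$ is admissible, and we study the constraint
$$
q_a=f(Ip_u),\qquad I\ne0.\tag{4}
$$
The constraint of [1] corresponds to
$$
f(s)=\bar q_a\arctan s,\qquad \bar q_a\in\,]0,2[.\tag{5}
$$
Its *hip range* is $Q:=\bar q_a\pi/2<\pi$, so it is admissible for every acrobot. Our goal is to decide when (4) injects or dissipates energy on the whole state space.

## III. Preliminaries on VNHCs

### A. Enforcing the Constraint

Let $e=q_a-f(Ip_u)$. By (2),
$$
\dot e=\dot q_a+If'(Ip_u)\operatorname{Im}\big(Z(q_a)\mathrm e^{\mathrm iq_u}\big),\tag{6}
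$$
so $\eta:=(e,\dot e)$ is a function of the state. The *constraint manifold* is $\Gamma=\{\eta=0\}$.

**Proposition 1.** *The variables $(q_u,p_u,\eta)$ are global coordinates on the state space. For any $k_p,k_d>0$, there is a unique feedback $\tau(q,p)$ such that*
$$
\ddot e=-k_pe-k_d\dot e,\tag{7}
$$
*and it is smooth on the whole state space.*

*Proof.* Since $p_u=m_{11}\dot q_u+m_{12}\dot q_a$ and $m_{11}>0$, the variables $(q_u,p_u,q_a,\dot q_a)$ are global coordinates. We recover $q_a$ from $e$ and $p_u$, and then $\dot q_a$ from (6). The last term of (6) depends only on $(q,p_u)$. Hence the coefficient of $\tau$ in $\ddot e$ is the lower right $k\times k$ block of $M^{-1}$, which is positive definite. ∎

This feedback is the controller (16) of [1]. We fix $k_p,k_d>0$ and call (2) with this feedback the *closed-loop system*. We write (7) as $\dot\eta=\Lambda\eta$, where $\Lambda$ is Hurwitz.

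### B. Constrained Dynamics

On the set $\{Z\neq0\}$, define the row vector
$$
\kappa(q_a)=\frac{m_{12}(q_a)}{m_{11}(q_a)}-\operatorname{Im}\frac{dZ(q_a)}{Z(q_a)}.\tag{8}
$$
Write $Z(f(s))=\rho(s)\mathrm e^{\mathrm i\beta(s)}$, with $\rho>0$ and $\beta$ smooth, and put
$$
\mu(s)=m_{11}(f(s)),\qquad \sigma(s)=\kappa(f(s))f'(s)=\frac{m_{12}(f(s))f'(s)}{\mu(s)}-\beta'(s).\tag{9}
$$
By admissibility, $\mu$ and $\rho$ lie between positive constants, while $\beta'$ and $\sigma$ are bounded. None of these functions depends on $I$. When their argument is omitted, it is $Ip_u$.

We replace $q_u$ by the coordinate
$$\psi=q_u+\beta(Ip_u).$$
On $\Gamma$, this is the angle from the downward vertical to the centre of mass. Define the *modified energy*
$$
W(\psi,p_u)=U(p_u)+1-\cos\psi,\qquad U(p_u)=\int_0^{p_u}\frac{v\,dv}{\mu(Iv)\rho(Iv)}.\tag{10}
$$
We have $cp_u^2\le U\le Cp_u^2$. Thus $W$ has compact sublevel sets in $\mathbb S^1\times\mathbb R$, and $W\ge c(|\psi|^2+p_u^2)$.

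**Proposition 2.** *On $\Gamma$, the closed-loop system is*
$$
\dot\psi=\frac{p_u}{\mu}+I\sigma\rho\sin\psi,\qquad \dot p_u=-\rho\sin\psi,\tag{11}
$$
*and along its solutions*
$$
\dot W=I\sigma\rho\sin^2\psi.\tag{12}
$$

*Proof.* At any state, $p_u=m_{11}\dot q_u+m_{12}\dot q_a$ and $\dot q_a=If'\dot p_u+\dot e$. Therefore
$$
\dot\psi=\frac{p_u}{m_{11}(q_a)}-\frac{m_{12}(q_a)}{m_{11}(q_a)}\big(If'\dot p_u+\dot e\big)+I\beta'\dot p_u.\tag{13}
$$
On $\Gamma$, equation (2) gives $\dot p_u=-\rho\sin\psi$, and (13) gives $\dot\psi=p_u/\mu-I\sigma\dot p_u$. This proves (11). Finally,
$$
\dot W=-\frac{p_u}{\mu}\sin\psi+\sin\psi\Big(\frac{p_u}{\mu}+I\sigma\rho\sin\psi\Big),
$$
which is (12). ∎

The closed-loop system has exactly two equilibria, both on $\Gamma$. They are the *hanging* equilibrium $x_\downarrow$ at $(\psi,p_u)=(0,0)$ and the *upright* equilibrium $x_\uparrow$ at $(\pi,0)$.

**Comparison with existing literature:** For the point-mass acrobot, (11) is equation (20) of [1] in different coordinates. Pairing the angular momentum with a shape-corrected pivot angle is a familiar device [11], [12], and the centre-of-mass angle is used in this way in [13]. Up to sign, $\kappa$ is the angular velocity gain which Featherstone [14], [15] introduced to measure a robot's ability to balance. The function $W$ is analogous to the classical energy of a Liénard equation. What we add is the observation that, for constraints of the form (4), these ingredients give the exact identity (12), together with its global consequences.

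## IV. Energy Injection, Dissipation, and Regulation

### A. General Gymnast Robots

As in [1], we measure energy gain on Poincaré sections. A nonconstant solution of (11) meets the sets $\{p_u=0\}$ and $\{\psi=0\}$ only transversally. We say that it *gains energy* if each of the following sequences, which may be finite or empty, is strictly increasing:

- the amplitudes $|\psi|$ at its successive crossings of $\{p_u=0\}$;
- the values $|p_u|$ at its successive crossings of $\{\psi=0,\ p_u>0\}$;
- the values $|p_u|$ at its successive crossings of $\{\psi=0,\ p_u<0\}$.

It *loses energy* if each sequence is strictly decreasing.

**Definition 2.** The VNHC (4) *injects energy* if every nonconstant solution on $\Gamma$ gains energy, and $\mathcal H\to\infty$ along almost every closed-loop solution. It *dissipates energy* if every nonconstant solution on $\Gamma$ loses energy, and $x_\downarrow$ is asymptotically stable for the closed-loop system and attracts almost every solution.

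**Theorem 1 (characterization).** *For a gymnast robot and an admissible curve $f$, the following are equivalent.*

*(i) The function $\sigma$ is positive on a dense subset of $\mathbb R$.*

*(ii) The VNHC (4) injects energy for every $I>0$.*

*(iii) The VNHC (4) dissipates energy for every $I<0$.*

*Proof.* See Section VI. ∎

The next theorem answers the two questions of [1]. Let $\mathcal S_\downarrow$ and $\mathcal S_\uparrow$ be the sets of states whose closed-loop solutions converge to $x_\downarrow$ and $x_\uparrow$, respectively. Recall that the state space has dimension $2k+2$.

**Theorem 2 (oscillations turn into rotations).** *Let $f$ be admissible, let $\sigma$ be positive on a dense set, and let $I\neq0$. Then $\mathcal S_\uparrow$ is an immersed manifold of dimension $2k+1$, and $\mathcal S_\uparrow\cap\Gamma$ consists of $x_\uparrow$ and its two stable separatrices. Moreover:*

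*(a) If $I>0$, then $\mathcal S_\downarrow$ is an immersed manifold of dimension $2k$ which meets $\Gamma$ only at $x_\downarrow$. Along every solution outside $\mathcal S_\downarrow\cup\mathcal S_\uparrow$, we have $\mathcal H\to\infty$, and $p_u$ and $\dot q_u$ both tend to $+\infty$ or both tend to $-\infty$.*

*(b) If $I<0$, then $x_\downarrow$ is asymptotically stable and attracts every solution outside $\mathcal S_\uparrow$.*

*Proof.* See Section VI. ∎

**Theorem 3 (growth rate).** *In the setting of Theorem 2(a), suppose that, as $s\to+\infty$, $f(s)$ converges and $|s|^\nu\sigma(s)\to\sigma_\infty\in\,]0,\infty[$ for some $\nu>0$. Let $\mu_\infty,\rho_\infty$ be the limits of $\mu,\rho$. Along every closed-loop solution with $p_u\to+\infty$,*
$$
|p_u|^{\nu+2}\sim\Big(1+\frac\nu2\Big)\mu_\infty\rho_\infty^2\sigma_\infty I^{1-\nu}\,t,\qquad \mathcal H\sim\frac{p_u^2}{2\mu_\infty}.\tag{14}
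$$
*The same statement holds with $-\infty$ in place of $+\infty$.*

*Proof.* See Section VI. ∎

**Remark 1.** A robot has an admissible curve satisfying condition (i) if and only if $\kappa$ is nonzero at some point $q_a^*$ of $\{Z\neq0\}$. Necessity follows from (9). For sufficiency, take $f(s)=q_a^*+\varepsilon\,\kappa(q_a^*)^{\mathsf T}\arctan s$ with $\varepsilon>0$ small. Such a robot can therefore be driven to unbounded energy with arbitrarily small joint excursions.

### B. The Acrobot

For the acrobot (3), define
$$
N(q_a)=(Ba-Db)(a+b\cos q_a)+(Da-Ab)(b+a\cos q_a).\tag{15}
$$

**Theorem 4 (criterion for the acrobot).** *Consider the acrobot (3) with the constraint (4)–(5), and the condition*
$$
N(0)\ge0\quad\text{and}\quad N(Q)\ge0,\quad\text{not both zero.}\tag{16}
$$

*(a) If (16) holds, the VNHC injects energy for every $I>0$ and dissipates energy for every $I<0$, and the conclusions of Theorem 2 hold. If also $N(Q)>0$ and $I>0$, every solution outside $\mathcal S_\downarrow\cup\mathcal S_\uparrow$ satisfies*
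$$
\mathcal H\sim\frac{g}{m_{11}(Q)}\sqrt{\frac{\bar q_aN(Q)}{2I}\,t}.\tag{17}
$$

*(b) If (16) fails, the VNHC injects energy for no $I>0$ and dissipates energy for no $I<0$. If $N(Q)<0$ and $I>0$, every closed-loop solution is bounded for $t\ge0$.*

*Proof.* See Section VI. ∎

The *point-mass acrobot* of [1] has $m_u=m_a=m$, $l_u=l_{c_u}=l_{c_a}=l$, and $J_u=J_a=0$. In this case
$$N(q_a)=m^3l^4(2+\cos q_a)>0,$$
so (16) holds for every hip range. The theorems of [1] are phrased in terms of the function
$$E=\frac{p_u^2}{10ml^2}+3mgl(1-\cos q_u),$$
the level $\bar R=6mgl$, and the sections
$$
\mathcal P_o=\{p_u=0,\ 0<q_u<\pi\},\qquad \mathcal P_r=\{q_u=0,\ E>\bar R\}.
$$
In those terms, our result reads as follows.

**Corollary 1.** *Consider the point-mass acrobot with the constraint (4)–(5) and any $I>0$ (respectively, any $I<0$). Along every nonconstant solution on $\Gamma$, the values of $q_u$ at successive crossings of $\mathcal P_o$ are strictly increasing (respectively, decreasing), and so are the values of $|p_u|$ at successive crossings of $\mathcal P_r$. Unless the solution lies on a stable separatrix of $x_\uparrow$, we have $E\to\infty$ (respectively, $E\to0$).*

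*Proof.* See Section VI. ∎

**Remark 2.** Corollary 1 contains Theorems 4 and 5 of [1], without the hypothesis on $S(r)$. Only the separatrices need comment. Along them $E\to\bar R$, with $W<2$ if $I>0$ and $W>2$ if $I<0$. Also, $W\to E/(3mgl)$ uniformly on compact sets as $I\to0$. Thus, for small $I>0$, the separatrices miss a given compact band of rotations, and they leave any compact band of oscillations through its upper level. For small $I<0$, they miss a given compact band of oscillations, and they leave any compact band of rotations through its lower level.

**Remark 3.** When $N(0)>0$, the trace of the linearization of (11) at $x_\downarrow$ increases linearly with $I$. By (17), however, the energy at large times is proportional to $I^{-1/2}$. A large gain strengthens the initial instability but slows the eventual growth.

### C. Energy Regulation

Rotations are regulated in [1] by a supervisor which switches the sign of $I$, with no guarantee for initial conditions in the oscillation region. Identity (12) suggests a smooth alternative, in which $\sigma$ changes sign at the desired momentum. We absorb the gain into $f$ and set $I=1$.

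**Theorem 5 (rotation regulation).** *Let $I=1$, and let $f$ be admissible with $\mu,\rho,\sigma$ even. Let $p_{\rm des}>0$ satisfy $w:=U(p_{\rm des})>2$, and suppose that*

*(R1) $\sigma(s)>0$ for $|s|<p_{\rm des}$, and $\sigma(s)<0$ for $|s|>p_{\rm des}$;*

*(R2) the function $\gamma(s):=\mu(s)\rho(s)\sigma(s)/s$ satisfies $|\gamma|<1$ and $\gamma'<0$ on $\mathcal J:=\{s>0:|U(s)-w|\le2\}$.*

*Then the closed-loop system has two exponentially orbitally stable periodic rotations $\mathcal O_+,\mathcal O_-\subset\Gamma$, one in each direction, and $p_u$ takes the value $\pm p_{\rm des}$ on $\mathcal O_\pm$. Almost every closed-loop solution converges to $\mathcal O_+$ or to $\mathcal O_-$.*

*For an acrobot with $N(0)\ne0$, such an $f$ exists whenever $p_{\rm des}^2>4g(a+b)m_{11}(0)$, and $\sup|f|$ can be made arbitrarily small.*

*Proof.* See Section VI. ∎

For the point-mass acrobot, the last inequality is $p_{\rm des}^2>60m^2gl^3$, the rotation threshold used in [1]. As with the supervisor, the direction of rotation depends on the initial condition.

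## V. Examples

**The experimental robot of [1].** Substituting the parameters of [1, Table I] into (15) gives
$$N(q_a)\approx(2.40+0.80\cos q_a)\times10^{-6}\ \mathrm{kg^3\,m^4},$$
which is positive everywhere. Theorem 4(a) therefore applies to the frictionless model of this robot for all $\bar q_a\in\,]0,2[$ and $I\ne0$. This includes the values $\bar q_a=1$ and $I=\pm10$ simulated in [1].

**A slender torso.** Every acrobot satisfies
$$Ba-Db\ge m_al_{c_a}^2(a-m_al_u)>0.$$
Suppose the mass of the torso lies on the segment between the bar and the hip. Then $m_ul_{c_u}^2+J_u\le m_ul_{c_u}l_u$, which gives $Da-Ab=b(l_ua-A)\ge0$. By (15), condition (16) holds whenever $Q\le\pi/2$, whatever the parameters of the leg.

**A short leg.** Take two uniform rods of unit mass, with torso length $1$ and leg length $1/4$. Then
$$N(q_a)=\tfrac5{192}+\tfrac{17}{512}\cos q_a,$$
and (16) holds exactly when $Q\le\arccos(-40/51)\approx142^\circ$. For a larger hip range, all solutions are bounded for every positive gain.

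## VI. Proofs of Theorems 1–5

In this section we abbreviate $p_u$ to $p$. We use the stable manifold theorem in the following form [16, Chapter IX]. Suppose the Jacobian of a complete smooth vector field at an equilibrium has exactly $j$ eigenvalues with negative real part. Then the points whose solutions converge to the equilibrium exponentially form an immersed $C^1$ manifold of dimension $j$. If the equilibrium is hyperbolic, every solution converging to it does so exponentially.

The first lemma controls the transient. It makes no assumption on the sign of $\sigma$.

**Lemma 1.** *The closed-loop system is complete, and*
$$
\dot W=I\sigma\rho\sin^2\psi+\delta,\tag{18}
$$
*where $\delta$ is a function of the state. For each $R>0$ there is $C$ such that*
$$
|\delta|\le C(1+|p|)\,|\eta|\qquad\text{whenever }|\eta|\le R.\tag{19}
$$
*Along each solution, for $t\geq0$, the quantities $q_a$, $\dot q_a$, $\dot p$ are bounded, $|\delta(t)|\le C\mathrm e^{-\lambda t}$ for some $C,\lambda>0$, and*
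$$
\dot q_u=\frac{p}{m_{11}(q_a)}+O(1),\qquad \dot\psi=\dot q_u+O(1),\qquad \mathcal H=\frac{p^2}{2m_{11}(q_a)}+O(1).\tag{20}
$$

*Proof.* For $|\eta|\le R$, both $f(Ip)$ and $q_a=f(Ip)+e$ lie in a fixed compact ball. On this ball, $Z$, $1/m_{11}$, and $m_{12}/m_{11}$ are bounded and Lipschitz. The functions $f'$ and $\beta'$ are bounded. Comparing (2) and (13) with their values at $\eta=0$ gives
$$
\dot\psi=\frac p\mu+I\sigma\rho\sin\psi+d_1,\qquad \dot p=-\rho\sin\psi+d_2,
$$
with $|d_1|\le C(1+|p|)|\eta|$ and $|d_2|\le C|\eta|$. Hence (18) holds with $\delta=d_1\sin\psi+U'(p)d_2$. Since $|U'(p)|\le C|p|$, we obtain (19).

Because $\dot\eta=\Lambda\eta$, the error $\eta$ is bounded on bounded time intervals, and so are $q_a$ and $\dot p$. No solution can escape in finite time. For $t\ge0$, the error decays exponentially, so $q_a$, $\dot p$, and $\dot q_a=If'\dot p+\dot e$ are bounded. In particular $|p|\le C(1+t)$, and (19) shows that $\delta$ decays exponentially.

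The first two relations in (20) follow from $p=m_{11}\dot q_u+m_{12}\dot q_a$ and $\dot\psi=\dot q_u+I\beta'\dot p$. The third follows from
$$
\mathcal H=\frac{p^2}{2m_{11}}+\frac12\dot q_a^{\mathsf T}\Big(m_{22}-\frac{m_{12}^{\mathsf T}m_{12}}{m_{11}}\Big)\dot q_a+V.\qquad∎
$$

**Lemma 2.** *If $\sigma$ is positive on a dense set, then $IW$ is strictly increasing along every nonconstant solution on $\Gamma$.*

*Proof.* By continuity $\sigma\ge0$, so $I\dot W\ge0$ by (12). Consider any open time interval. If $\sin\psi$ vanished throughout it, then $\psi$ would be constant there, and (11) would give $p=0$. The solution would then be an equilibrium.

Hence there is a subinterval on which $\sin\psi\ne0$. On it $\dot p\ne0$, so $Ip$ sweeps an interval of positive length, which contains a point where $\sigma>0$. At the corresponding time, $I\dot W>0$. ∎

We also need the linearizations at the equilibria. In the coordinates $(\psi,p,\eta)$, the closed-loop Jacobians at $x_\downarrow$ and $x_\uparrow$ are block triangular. One diagonal block is $\Lambda$, and the other is, respectively,
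$$
L_\downarrow=\begin{bmatrix}I\sigma\rho&1/\mu\\-\rho&0\end{bmatrix},\qquad
L_\uparrow=\begin{bmatrix}-I\sigma\rho&1/\mu\\ \rho&0\end{bmatrix},\tag{21}
$$
with all functions evaluated at $0$. Note that $\det L_\uparrow<0<\det L_\downarrow$.

### A. Proof of Theorem 2

By (21), $x_\uparrow$ is hyperbolic with $2k+1$ stable eigenvalues, and it is a saddle of the two-dimensional system (11). The stable manifold theorem gives the claims about $\mathcal S_\uparrow$.

*Step 1: a dichotomy.* Fix a closed-loop solution. By Lemma 1, the function
$$
\widetilde W(t)=W(t)+\int_t^\infty\delta(v)\,dv
$$
is well defined, and its derivative is $I\sigma\rho\sin^2\psi$. It is therefore nondecreasing if $I>0$ and nonincreasing if $I<0$. Since $\widetilde W-W\to0$, the function $W(t)$ has a limit $W_\infty\in[0,\infty]$, which is finite if $I<0$.

Suppose $W_\infty<\infty$. The solution is then bounded, so its $\omega$-limit set $\Omega$ is nonempty, compact, connected, and invariant. Moreover, $\Omega\subset\Gamma\cap\{W=W_\infty\}$. By Lemma 2, $\Omega$ contains only equilibria. Being connected, it is $\{x_\downarrow\}$ or $\{x_\uparrow\}$.

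Suppose $W_\infty=\infty$. Then $|p|\to\infty$, and by continuity $p\to+\infty$ or $p\to-\infty$. By (20), $\dot q_u$ has the same limit and $\mathcal H\to\infty$.

*Step 2: the set $\mathcal S_\downarrow$ for $I>0$.* If a solution converges to $x_\downarrow$, then $\widetilde W$ is nondecreasing with limit $0$. Hence $\widetilde W\le0$, and
$$
c\,(|\psi|^2+p^2)\le W(t)\le\int_t^\infty|\delta(v)|\,dv\le C\mathrm e^{-\lambda t}.\tag{22}
$$
Thus every solution in $\mathcal S_\downarrow$ converges exponentially.

The matrix $L_\downarrow$ has positive determinant and nonnegative trace, so neither of its eigenvalues has negative real part. The full Jacobian therefore has exactly $2k$ stable eigenvalues, and $\mathcal S_\downarrow$ is an immersed manifold of dimension $2k$. On $\Gamma$ we have $\delta=0$, so (22) gives $\mathcal S_\downarrow\cap\Gamma=\{x_\downarrow\}$. Together with Step 1, this proves (a).

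*Step 3: stability for $I<0$.* Choose a quadratic norm $|\cdot|_*$ and $\lambda_*>0$ such that $\frac{d}{dt}|\eta|_*\le-\lambda_*|\eta|_*$. By (18) and (19), $\dot W\le C|\eta|_*$ near $x_\downarrow$. The continuous function $W+(C/\lambda_*)|\eta|_*$ is then positive definite and nonincreasing along solutions near $x_\downarrow$. Hence $x_\downarrow$ is stable.

By Step 1, every solution converges to one of the two equilibria. Solutions starting close to $x_\downarrow$ stay close to it, and so they converge to it. This proves (b). ∎

### B. Proof of Theorem 1

Assume (i). On $\{p=0\}$ we have $W=1-\cos\psi$, which is strictly increasing in $|\psi|$. On $\{\psi=0\}$ we have $W=U(p)$, which is strictly increasing in $|p|$ on each half-line. By Lemma 2, every nonconstant solution on $\Gamma$ gains energy if $I>0$ and loses energy if $I<0$. Immersed manifolds of positive codimension have measure zero, so Theorem 2 supplies the remaining requirements of Definition 2. Thus (ii) and (iii) hold.

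Now assume that (i) fails. Then $\sigma\le0$ on a compact interval $K$ which has positive length and does not contain $0$. Let $s_0$ be its midpoint, and consider the solution of (11) starting at $(\psi,p)=(0,s_0/I)$. For small $|I|$, as long as $Ip\in K$,
$$
|\dot\psi|\ge\frac c{|I|},\qquad \Big|\frac{d}{dt}(Ip)\Big|\le C|I|,
$$
with $c$ and $C$ independent of $I$. A full turn of $\psi$ thus takes time $O(|I|)$, during which $Ip$ changes by $O(I^2)$. For small $|I|$, the solution completes a turn with $Ip\in K$.

During this turn, $p$ keeps its sign, and $I\dot W\le0$ by (12). At the second crossing of $\{\psi=0\}$, the value $|p|$ has therefore not increased if $I>0$, and has not decreased if $I<0$. Both (ii) and (iii) fail. ∎

### C. Proof of Theorem 3

We treat $p\to+\infty$; the other case is identical up to signs. Since $e\to0$, we have $m_{11}(q_a)\to\mu_\infty$. Equations (10) and (20) give
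$$
\mathcal H\sim\frac{p^2}{2\mu_\infty},\qquad \dot\psi\sim\frac p{\mu_\infty},\qquad W\sim\frac{p^2}{2\mu_\infty\rho_\infty}.\tag{23}
$$

We first show that
$$
\frac1t\int_0^t\sin^2\psi(v)\,dv\to\frac12.\tag{24}
$$
Let $t_1<t_2<\cdots$ be the successive times at which $\psi=0$, counted from a time after which $\dot\psi>0$. Then $t_j\to\infty$ and $t_{j+1}-t_j\to0$. Put $\omega_j=p(t_j)/\mu_\infty$. Since $\dot p$ is bounded, $\dot\psi=\omega_j(1+o(1))$ uniformly on $[t_j,t_{j+1}]$. Using $\psi$ as the variable of integration, we get
$$
\int_{t_j}^{t_{j+1}}\sin^2\psi\,dt=\frac{\pi}{\omega_j}(1+o(1)),\qquad t_{j+1}-t_j=\frac{2\pi}{\omega_j}(1+o(1)).
$$
Summing over $j$ proves (24).

Next, $W=O(t^2)$ and $\delta$ decays exponentially, so $W^{\nu/2}\delta\to0$. By (23) and the hypothesis on $\sigma$,
$$
W^{\nu/2}I\sigma\rho\to\ell:=(2\mu_\infty\rho_\infty)^{-\nu/2}I^{1-\nu}\sigma_\infty\rho_\infty .
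$$
Equation (18) now yields
$$
\frac d{dt}W^{1+\nu/2}=\Big(1+\frac\nu2\Big)\ell\sin^2\psi+o(1).
$$
By (24), $W^{1+\nu/2}\sim(1+\nu/2)\,\ell\,t/2$. Multiplying by $(2\mu_\infty\rho_\infty)^{1+\nu/2}$ and using (23) gives (14). ∎

### D. Proofs of Theorem 4 and Corollary 1

Substituting (3) into (8) gives
$$
\kappa=\frac{B+D\cos q_a}{A+B+2D\cos q_a}-\frac{b^2+ab\cos q_a}{a^2+b^2+2ab\cos q_a}.
$$
Over the common denominator, the terms in $\cos^2q_a$ cancel. The numerator is
$$Ba^2-Ab^2+\big(D(a^2-b^2)-(A-B)ab\big)\cos q_a=N(q_a).$$
Therefore
$$
\kappa=\frac{g^2N}{m_{11}|Z|^2},\qquad \sigma(s)=\frac{\bar q_a\,\kappa(\bar q_a\arctan s)}{1+s^2}.\tag{25}
$$
The function $N$ is affine in $\cos q_a$, and the cosine is strictly monotone on $[0,Q]$.

*Part (a).* Under (16), $N(q_a)>0$ for $0<|q_a|<Q$. Hence $\sigma(s)>0$ for $s\ne0$, and Theorems 1 and 2 apply. If $N(Q)>0$, Theorem 3 applies at both ends of the real line, with $\nu=2$ and $\mu_\infty\rho_\infty^2\sigma_\infty=g^2\bar q_aN(Q)$. Thus $p^4\sim2g^2\bar q_aN(Q)\,t/I$, and (17) follows.

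*Part (b).* If (16) fails, at least one of the following three cases occurs.

Suppose $N(0)=N(Q)=0$. Then $N\equiv0$, and $W$ is conserved on $\Gamma$. Its level curves with $0<W<2$ are periodic orbits, which neither gain nor lose energy.

Suppose $N(0)<0$. For $I>0$, the matrix $L_\downarrow$ is Hurwitz, so an open set of closed-loop solutions converges to $x_\downarrow$. For $I<0$, its trace is positive, so $x_\downarrow$ is unstable.

Suppose $N(Q)<0$. Choose $w_0>2$ so large that $W\ge w_0$ implies $\sigma(Ip)<0$ and, on $\Gamma$, $|\dot\psi|\ge1$. For $I>0$, equation (18) gives $\dot W\le|\delta|$ whenever $W\ge w_0$. Hence
$$
W(t)\le\max\{W(0),w_0\}+\int_0^\infty|\delta(v)|\,dv ,
$$
and every solution is bounded. For $I<0$, the function $W$ is nondecreasing along a solution on $\Gamma$ with $W(0)>w_0$. This solution crosses $\{\psi=0\}$ infinitely often in one direction with nondecreasing $|p|$, so it does not lose energy. This proves Theorem 4. ∎

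*Proof of Corollary 1.* The limits of $E$ follow from Theorems 2 and 4(a). For the crossings, take $\beta(0)=0$ and apply Lemma 2. On $\mathcal P_o$ we have $W=1-\cos q_u$, which is strictly increasing in $q_u$.

On $\mathcal P_r$ we have $W=U(p)+1-\cos\beta(Ip)$, an even function of $p$, and $p^2>60m^2gl^3$. Let $p>0$. Since $\mu\le5ml^2$ and $\rho\le3mgl$,
$$U'(p)\ge\frac{p}{15m^2gl^3}>\frac4p .$$
On the other hand,
$$
\Big|\frac{d}{dp}\beta(Ip)\Big|=\frac{|1+2\cos q_a|}{5+4\cos q_a}\cdot\frac{\bar q_a|I|}{1+I^2p^2}\le\frac{\bar q_a}{2p}<\frac1p .
$$
Hence $W$ is strictly increasing in $|p|$ on $\mathcal P_r$, as required. ∎

### E. Proof of Theorem 5

*Step 1: two invariant bands.* Since $W-2\le U\le W$, condition (R1) gives
$$
\sigma(p)\ge0\ \text{ if }W\le w,\qquad \sigma(p)\le0\ \text{ if }W\ge w+2.\tag{26}
$$
Each conclusion is strict when its hypothesis is strict. If $w\le W\le w+2$, then $U\ge w-2>0$ and $|p|\in\mathcal J$. The set $\Gamma\cap\{w\le W\le w+2\}$ therefore consists of two disjoint compact bands $\mathcal B_\pm$, on which $\pm p>0$. By (12) and (26), both are positively invariant. They are exchanged by $(\psi,p)\mapsto(-\psi,-p)$, which is a symmetry of (11).

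*Step 2: the periodic orbits.* On $\mathcal B_+$, condition (R2) gives $\dot\psi=(p/\mu)(1+\gamma\sin\psi)>0$. With $\psi$ as the independent variable,
$$
\frac{dW}{d\psi}=G(W,\psi):=\frac{\gamma(p)\sin^2\psi}{1+\gamma(p)\sin\psi},
$$
where $p>0$ is determined by $U(p)=W-1+\cos\psi$. The derivative
$$
\partial_WG=\frac{\gamma'(p)\sin^2\psi}{U'(p)\,(1+\gamma(p)\sin\psi)^2}
$$
is negative unless $\sin\psi=0$. The return map $P:[w,w+2]\to[w,w+2]$ at $\psi=0$ thus satisfies
$$P'=\exp\int_0^{2\pi}\partial_WG\,d\psi\in\,]0,1[ .$$
By compactness, $P$ is a contraction. Its fixed point defines $\mathcal O_+$, and the symmetry gives $\mathcal O_-$.

A nonempty compact invariant subset of $\mathcal B_+$ meets the section in a set which $P$ maps onto itself. That set must be the fixed point. Hence $\mathcal O_\pm$ is the only nonempty compact invariant subset of $\mathcal B_\pm$.

Let $T$ be the period. The closed-loop monodromy matrix is block triangular, and its nontrivial multipliers are the value of $P'$ at the fixed point and the eigenvalues of $\mathrm e^{\Lambda T}$. All lie inside the unit circle, which gives exponential orbital stability. The integral of $\sigma\rho\sin^2\psi$ over a period vanishes by (12). By (R1), $p$ must therefore take the value $\pm p_{\rm des}$ on $\mathcal O_\pm$.

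*Step 3: convergence.* Let $\Delta$ be the distance from $W$ to the interval $[w,w+2]$. Along a closed-loop solution, $\Delta(t)$ is locally Lipschitz, and (18) and (26) give $\dot\Delta\le|\delta|$ almost everywhere. Since $\delta$ is integrable and $\Delta\ge0$, the function $\Delta(t)$ has a finite limit. The solution is bounded, and its $\omega$-limit set $\Omega\subset\Gamma$ is nonempty, compact, connected, and invariant.

If the limit is zero, then $\Omega$ lies in one band and equals $\mathcal O_+$ or $\mathcal O_-$. If the limit is positive, then $W$ is constant on $\Omega$, with a value outside $[w,w+2]$. In that case $\sigma\ne0$ on $\Omega$, so (12) forces $\sin\psi=0$ there. Invariance then gives $p=0$, and $\Omega$ is a single equilibrium.

Since $\sigma(0)>0$, both equilibria are hyperbolic and unstable by (21). The solutions converging to them form a set of measure zero.

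*Step 4: existence for the acrobot.* Choose a smooth, odd, bounded function $\varphi$ with bounded derivative, such that $\varphi'(s)=p_{\rm des}^2-s^2$ for $|s|\le2p_{\rm des}$ and $\varphi'<0$ elsewhere. Set $f=\varepsilon\varphi$, where $\varepsilon\kappa(0)>0$. This is possible because $\kappa(0)\ne0$ by (25). For small $|\varepsilon|$, the curve is admissible, the functions $\mu$, $\rho$, and $\sigma=\varepsilon\kappa(\varepsilon\varphi)\varphi'$ are even, and (R1) holds.

Put $h=g(a+b)m_{11}(0)$, so that $p_{\rm des}^2>4h$. As $\varepsilon\to0$, we have $w\to p_{\rm des}^2/(2h)>2$, and the endpoints of $\mathcal J$ tend to $(p_{\rm des}^2\pm4h)^{1/2}$. Thus $\mathcal J$ eventually lies in a fixed compact subinterval of $]0,2p_{\rm des}[$. On that subinterval,
$$
\frac{\gamma(s)}{\varepsilon\kappa(0)}\to h\Big(\frac{p_{\rm des}^2}{s}-s\Big)
$$
in the $C^1$ norm. The limit has a strictly negative derivative, so (R2) holds for small $|\varepsilon|$. ∎

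## VII. Conclusion

For frictionless gymnast robots, the sign of one scalar function decides whether an admissible constraint $q_a=f(Ip_u)$ injects energy for all positive gains and dissipates it for all negative gains. For the frictionless models of both acrobots in [1], it follows that almost every motion turns into a rotation for every positive gain, regardless of the transient, and that the energy then grows like $\sqrt t$.

The analysis assumes an exact model and unlimited torque. It does not describe the saturation of the energy seen in the experiments of [1], which is attributed there to friction and servo timing. We have also regulated only rotations. The regulation of oscillations with constraints of the form (4) is not treated here.

## References

[1] A. Moran-MacDonald, M. Maggiore, and X. Wang, "From gymnastics to virtual nonholonomic constraints: energy injection, dissipation, and regulation for the acrobot," *IEEE Trans. Control Syst. Technol.*, vol. 32, no. 1, pp. 47–60, 2024. arXiv:2410.08653.

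[2] M. W. Spong, "The swing up control problem for the Acrobot," *IEEE Control Syst. Mag.*, vol. 15, no. 1, pp. 49–55, 1995.

[3] B. Griffin and J. Grizzle, "Nonholonomic virtual constraints for dynamic walking," in *Proc. 54th IEEE Conf. Decision and Control*, 2015, pp. 4053–4060.

[4] J. C. Horn, A. Mohammadi, K. Akbari Hamed, and R. D. Gregg, "Hybrid zero dynamics of bipedal robots under nonholonomic virtual constraints," *IEEE Control Syst. Lett.*, vol. 3, no. 2, 2019.

[5] X. Xin and M. Kaneda, "Analysis of the energy-based swing-up control of the Acrobot," *Int. J. Robust Nonlinear Control*, vol. 17, 2007.

[6] A. Mohammadi, M. Maggiore, and L. Consolini, "Dynamic virtual holonomic constraints for stabilization of closed orbits in underactuated mechanical systems," *Automatica*, vol. 94, pp. 112–124, 2018.

[7] B. Yi, R. Ortega, D. Wu, and W. Zhang, "Orbital stabilization of nonlinear systems via Mexican sombrero energy shaping and pumping-and-damping injection," *Automatica*, vol. 112, 108661, 2020.

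[8] O. M. Brook, A. Wynn, and U. Fasel, "Neural energy pumping-damping: underactuated orbital stabilisation with approximate matching," arXiv:2612.03669, 2026.

[9] A. Sachtler, M. Keppler, F. Loeffl, and A. Albu-Schäffer, "Natural swing-up of an underpowered double pendulum," arXiv:2611.17575, 2026.

[10] S. Koshkin and V. Jovanovic, "Swinging a playground swing: torque controls for inducing sustained oscillations," arXiv:2206.09579, 2022.

[11] E. K. Lavrovskii and A. M. Formal'skii, "The optimal control synthesis of the swinging and damping of a double pendulum," *J. Appl. Math. Mech.*, vol. 65, 2001.

[12] J. W. Grizzle, C. H. Moog, and C. Chevallereau, "Nonlinear control of mechanical systems with an unactuated cyclic variable," *IEEE Trans. Autom. Control*, vol. 50, no. 5, 2005.

[13] Y. Gong and J. Grizzle, "Zero dynamics, pendulum models, and angular momentum in feedback control of bipedal locomotion," arXiv:2105.08170, 2021.

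[14] R. Featherstone, "Analysis and design of planar self-balancing double-pendulum robots," in *Proc. RoManSy*, 2012.

[15] R. Featherstone, "Quantitative measures of a robot's ability to balance," in *Proc. Robotics: Science and Systems*, 2015.

[16] P. Hartman, *Ordinary Differential Equations*, 2nd ed. Philadelphia: SIAM, 2002.
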